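# Deciding Unrealizability of Single-Invocation SyGuS Problems over Guard-Closed CLIA Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that decides whether a syntax-guided synthesis (SyGuS) problem over conditional linear integer arithmetic (CLIA) has a solution that is correct on *all* inputs. It needs two assumptions. The specification must be a single-invocation Presburger formula, and the grammar must be *guard-closed*: each of its guards can be used to join any two of its programs. The grammar may generate infinitely many terms and infinitely many inequality guards, restrict both through arbitrary productions, and nest conditionals inside sums and comparisons.

The proof replaces finite sets of examples by polyhedra of inputs that no guard can tell apart, and shows that these polyhedra can be described by algebraic numbers. We also show that dropping either assumption makes the problem undecidable. Even under both assumptions, it is undecidable whether finitely many examples suffice to prove unrealizability.

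## 1 Introduction

A SyGuS problem asks for a program that belongs to a given grammar and satisfies a given formula [1]. When candidates can be verified, enumeration finds a solution whenever one exists. The difficult task is to recognize the *unrealizable* problems, which have no solution.

Hu, Cyphert, D'Antoni, and Reps [10] gave a decision procedure for CLIA grammars when the program only has to be correct on finitely many examples. They use it in a loop that keeps adding examples. As they point out, this loop is incomplete, because a problem can be unrealizable although each finite set of examples has a solution. Conditionals make this gap wide. A grammar that can branch repeatedly on an infinite family of guards can often handle each example in a branch of its own.

This paper gives a complete method for grammars that can branch repeatedly. Call a grammar *guard-closed* if, for each of its guards $b$ and any two of its programs $e_1,e_2$, it can express $\mathrm{IfThenElse}(b,e_1,e_2)$. As in [10], guards are built from LessThan, And, and Not. Precise definitions are in §3.

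**Theorem 1.** *There is an algorithm that takes a CLIA grammar and a single-invocation Presburger specification, and answers "realizable" or "unrealizable". Its answers are always correct, and it terminates whenever the grammar is guard-closed.*

The theorem covers decision trees whose leaves come from any linear integer arithmetic (LIA) grammar and whose tests come from any grammar of Boolean combinations of LIA inequalities. Divide-and-conquer synthesizers search spaces of this form [2]. It also covers every grammar obtained from the full CLIA grammar by deleting constants, variables, or operators. Any CLIA grammar becomes guard-closed after adding one production per guard nonterminal.

The paper makes three contributions.

**(1)** For guard-closed grammars, we characterize unrealizability by a set of inputs, possibly infinitely large, that no guard distinguishes and on which every program fails (§4). We show that finitely many polyhedra suffice to describe such a set (§5).

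**(2)** We show that the coefficients of these polyhedra can be found by a search over algebraic numbers, which proves Theorem 1 (§6).

**(3)** We show that neither assumption can be dropped. We also show that, under both, it is undecidable whether some finite set of examples proves unrealizability (§7).

Related work is in §8. We prove termination only, and give neither a complexity bound nor an implementation.

## 2 Illustrative Examples

*An obstruction at an irrational slope.* Consider the following grammar over inputs $p,q,u,v$:

$$
\begin{aligned}
\mathit{Start} &::= \mathrm{IfThenElse}(B,\mathit{Start},\mathit{Start}) \mid U & B &::= \mathrm{LessThan}(A,A)\\
U &::= u\mid v\mid \mathrm{Plus}(U,U)\mid \mathrm{Minus}(U,U) & A &::= p\mid q\mid \mathrm{Plus}(A,A)\mid \mathrm{Minus}(A,A).
\end{aligned}
$$

Whenever $p,q\ge1$, the output $y$ must satisfy

$$
\big((u,v)=(p,q)\to y>0\big)\ \wedge\ \big((u,v)=(2q,p)\to y<0\big).
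$$

A leaf $au+bv$ is correct at slope $r=p/q$ exactly when $ar+b>0>2a+br$. Such a leaf exists for each rational $r$, because $r^2\neq2$. The guards can separate distinct slopes, so every finite set of examples has a solution.

The problem is nevertheless unrealizable. A program has finitely many guards, and they change value only at rational slopes. One leaf therefore handles all slopes near $\sqrt2$. In the limit, $a\sqrt2+b\ge0\ge\sqrt2\,(a\sqrt2+b)$. This forces $a=b=0$, and that leaf is incorrect.

The difficulty lies only at $\sqrt2$. Suppose that the specification exempts the slopes in an open interval around it. Choose positive integers $m,n$ such that $m/n$ and $2n/m$ lie in the interval. Then "if $np<mq$ then $mv-nu$ else $nu-mv$" is a solution.

*An arithmetic condition.* Take the terms $ax_1+bx_2+c$ and the specification $x_1,x_2\ge0\to y\ne0$. A term is correct exactly when $-c$ is not a nonnegative integer combination of $a$ and $b$. This condition on $(a,b,c)$ includes non-divisibility, so it is not Presburger-definable.

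Our proof shows that these two phenomena can be separated. A term is refuted when one linear equation has both a real solution in a suitable polyhedron and a solution in natural numbers. The two solutions need not be related.

## 3 Background

### 3.1 Grammars and SyGuS Problems

Programs take an input $x\in\mathbb Z^n$ and return an integer.

**Definition 3.1 (CLIA grammar).** A *CLIA grammar* $G$ has integer nonterminals, including $\mathit{Start}$, Boolean nonterminals, and finitely many productions of the forms

$$
\begin{aligned}
X &::= a\mid Y\mid \mathrm{Plus}(Y,Z)\mid\mathrm{Minus}(Y,Z)\mid \mathrm{IfThenElse}(B,Y,Z)\mid\mathrm{IfThenElse}(\beta,Y,Z)\\
B &::= \mathrm{LessThan}(Y,Z)\mid\mathrm{Not}(B')\mid\mathrm{And}(B',B'').
\end{aligned}
$$

An *atom* $a$ is a fixed Presburger-definable function of $x$, such as a constant, a variable, or $x_1\bmod2$. Each $\beta$ is a fixed Presburger formula in $x$. A LessThan production is called a *comparison*. A *guard nonterminal* is a Boolean nonterminal that occurs as the first argument of IfThenElse, and the terms it derives are *guards*. The fixed formulas $\beta$ do not count as guards.

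We write $L(G)$ for the terms derived from $\mathit{Start}$, and assume that every nonterminal derives some term. As in [10], there is no primitive for testing two nonterminals for equality or for multiplying a nonterminal by a constant.

**Definition 3.2 (Guard-closed).** $G$ is *guard-closed* if, for every guard $b$ and all $e_1,e_2\in L(G)$, some term of $L(G)$ computes the same function as $\mathrm{IfThenElse}(b,e_1,e_2)$.

It suffices to have the production $\mathit{Start}::=\mathrm{IfThenElse}(B,\mathit{Start},\mathit{Start})$ for each guard nonterminal $B$.

**Definition 3.3 (SyGuS).** A *single-invocation problem* is a pair $(\psi,G)$, where $\psi(x,y)$ is a Presburger formula. It is *realizable* if some $e\in L(G)$ satisfies $\psi(x,e(x))$ for all $x\in\mathbb Z^n$.

### 3.2 Semi-Linear Sets and Polyhedra

A *linear set with $k$ periods* is the image of $\mathbb N^k$ under an integer affine map. If the map is injective, we call it a *chart of dimension $k$*. A *semi-linear set* is a finite union of linear sets. Norms are maximum norms. We use the following results.

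- **Ginsburg–Spanier [7].** The semi-linear sets are effectively the Presburger-definable sets. Each is effectively a finite union of images of charts. For a subset of a hyperplane of $\mathbb R^k$, these charts have dimension less than $k$.
- **Parikh [16].** If each production of a grammar is a sum of nonterminals and integer vectors, then each nonterminal generates an effectively semi-linear set.
- **Tarski [19].** The ordered field $\mathbb R$ has effective quantifier elimination.
- **Bel'tyukov–Lipshitz [4, 14].** The existential theory of the integers with addition, order, and divisibility is decidable.
- **Kronecker.** If the coordinates of $v\in\mathbb R^k$ are linearly independent over $\mathbb Q$, then every ray with direction $v$ is dense modulo $M\mathbb Z^k$, for each integer $M\ge1$.
- **Minkowski–Weyl.** Over any ordered field, a set defined by finitely many non-strict linear inequalities equals $\mathrm{conv}(V)+\mathrm{cone}(V')$ for finite sets $V,V'$. For rational inequalities, $V'$ can be taken integral.

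### 3.3 Hyperreal Numbers

Let ${}^*\mathbb R$ be the field of real sequences modulo a nonprincipal ultrafilter on $\mathbb N$ [8]. Each set $A\subseteq\mathbb R^k$ has an extension ${}^*A$, and likewise for functions. A first-order statement about sets, functions, and real constants holds exactly when it holds for their extensions. This is called *transfer*.

A finite hyperreal $r$ is infinitesimally close to a unique real $\mathrm{st}(r)$. By *countable saturation*, countably many infinitesimals have a positive infinitesimal upper bound. Equivalently, countably many positive infinite numbers have a positive infinite lower bound.

Programs will be evaluated on inputs from ${}^*\mathbb Z^n$. The programs themselves are always ordinary finite terms, with ordinary integer coefficients.

## 4 Proving Unrealizability Using Indistinguishable Inputs

### 4.1 Removing Conditionals

On a set of inputs where every guard is constant, a guarded conditional is just a choice of branch. A *profile* $\sigma$ assigns a nonempty set $\sigma(B)\subseteq\{\mathsf t,\mathsf f\}$ to each guard nonterminal. The grammar $G_\sigma$ replaces each production $X::=\mathrm{IfThenElse}(B,Y,Z)$ by $X::=Y$ if $\mathsf t\in\sigma(B)$, and by $X::=Z$ if $\mathsf f\in\sigma(B)$. It keeps both if both values are allowed.

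The truth values of the fixed formulas $\beta$ divide $\mathbb Z^n$ into finitely many cells. Define $\zeta(x)\in\mathbb Z^d$ with one coordinate for each atom $a$ and cell $\kappa$. This coordinate is $a(x)$ if $x\in\kappa$, and $0$ otherwise.

Each integer term $e$ of $G_\sigma$ has a coefficient vector $[e]\in\mathbb Z^d$ with
$$e(x)=[e]\cdot\zeta(x).$$
An atom has coefficient $1$ at its own coordinates and $0$ elsewhere. Plus and Minus act on vectors, and a fixed conditional takes each cell's coordinates from the appropriate branch.

**Lemma 4.1.** *For each integer nonterminal of $G_\sigma$, the coefficient vectors of its terms form an effectively semi-linear set.*

*Proof.* We use the two grammar rewritings of [10]. For each nonterminal $X$, sign $\pm$, and set $K$ of cells, introduce a nonterminal that generates the vectors $\pm[e]$ of $X$, with the coordinates outside $K$ set to zero. Minus flips the sign of its second argument, and a fixed conditional divides $K$ between its branches. Every production becomes a sum of nonterminals or a constant vector, so Parikh's theorem applies. ∎

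For a given profile, we can therefore compute the following semi-linear sets:

- $T=\{[e] : e\in L(G_\sigma)\}$;
- for each comparison $c$ with right-hand side $\mathrm{LessThan}(Y,Z)$, the set $P_c$ of vectors $[e]-[e']$, where $Y$ derives $e$ and $Z$ derives $e'$ in $G_\sigma$;
- $\mathit{Bad}=\{(\zeta(x),y):\neg\psi(x,y)\}$.

The *outcome* of $g\in\mathbb Z^d$ at $z\in{}^*\mathbb R^d$ is the truth value of $g\cdot z<0$. A set $\Gamma\subseteq\mathbb Z^d$ *splits* a set of points if some $g\in\Gamma$ has both outcomes on it.

### 4.2 Connecting Obstructions to Unrealizability

A conjunction can be constant even when its conjuncts are not. The next definitions account for this.

A *status* $s$ assigns a set $s(c)\subseteq\{\mathsf t,\mathsf f\}$ to each comparison. A point $z$ *fits* $s$ if, for every $c$, all outcomes of vectors of $P_c$ at $z$ lie in $s(c)$. Let $s(B)$ be the set of truth values that $B$ can derive when each occurrence of a comparison $c$ may return any value in $s(c)$. A finite fixed-point iteration computes $s(B)$.

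**Definition 4.2 (Plan).** A *plan* consists of a profile $\sigma$, a set $\mathcal C$ of Boolean nonterminals containing all guard nonterminals, and a set $\mathcal S$ of statuses, such that:

1. $s(B)\subseteq\sigma(B)$ for every $s\in\mathcal S$ and guard nonterminal $B$;
2. if $B\in\mathcal C$ and $B::=\mathrm{Not}(B')$, then $B'\in\mathcal C$;
3. if $B\in\mathcal C$ and $B::=\mathrm{And}(B',B'')$, then either $B',B''\in\mathcal C$, or $\mathsf t\notin s(B')\cap s(B'')$ for all $s\in\mathcal S$.

We write $P$ for the union of the sets $P_c$ over the comparisons whose left-hand side is in $\mathcal C$.

There are finitely many plans, and they can be listed.

**Definition 4.3 (Obstruction).** An *obstruction* for a plan is a set $W\subseteq{}^*\mathbb Z^d$ such that:

- **(O1)** $P$ does not split $W$;
- **(O2)** each point of $W$ fits some status in $\mathcal S$;
- **(O3)** for each $t\in T$, some $z\in W$ has $(z,t\cdot z)\in{}^*\mathit{Bad}$.

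**Lemma 4.4.** *If some plan has an obstruction, then $(\psi,G)$ is unrealizable. If $G$ is guard-closed, the converse holds.*

*Proof.* Let $W$ be an obstruction, and let $I=\{x\in{}^*\mathbb Z^n:\zeta(x)\in W\}$. The set $T$ is nonempty, so $I$ is nonempty by (O3).

By induction on terms, every $G_\sigma$-term derived from a nonterminal in $\mathcal C$ is constant on $I$. For comparisons this is (O1), and for negations it follows from condition 2. By condition 3 and (O2), a conjunction either has constant conjuncts or is false throughout $I$. For a guard nonterminal $B$, the constant lies in $\sigma(B)$ by condition 1.

A second induction shows that each $G$-term agrees on $I$ with a $G_\sigma$-term of the same nonterminal, because each guard selects a single branch that $\sigma$ allows. By (O3), every $e\in L(G)$ violates $\psi$ at some point of $I$. By transfer, it violates $\psi$ at an ordinary input.

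Conversely, let $G$ be guard-closed and the problem unrealizable. Call a set of ordinary inputs *hard* if no term of $L(G)$ is correct on all of it. Then $\mathbb Z^n$ is hard. When a guard divides a hard set into two parts, one part is hard, since otherwise the two correct terms could be joined.

Running through all guards gives hard sets $C_1\supseteq C_2\supseteq\cdots$ such that each guard is constant on some $C_m$. For each $e\in L(G)$, choose a counterexample in every $C_m$. This sequence defines a point $x_e\in{}^*\mathbb Z^n$ at which $e$ violates $\psi$. Every guard is constant on $I=\{x_e:e\in L(G)\}$.

Let $\sigma(B)$ be the set of values that the guards derived from $B$ take on $I$. Induction on terms, in both directions, shows that each nonterminal generates the same functions on $I$ in $G$ and in $G_\sigma$. Let $\mathcal C$ consist of the Boolean nonterminals all of whose terms are constant on $I$. For $x\in I$, let $s_x(c)$ be the set of outcomes of $P_c$ at $\zeta(x)$, and put $\mathcal S=\{s_x:x\in I\}$. Subterms are derived independently, so $s_x(B)$ is exactly the set of values of $B$-terms at $x$.

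Conditions 1 and 2 follow. For condition 3, suppose that terms $b'$ and $b''$ of $B'$ and $B''$ are both true at some $x\in I$. Their conjunction is constant, so both are true throughout $I$. Any term $b$ of $B'$ then agrees on $I$ with the constant term $\mathrm{And}(b,b'')$. Thus $B'\in\mathcal C$, and likewise $B''\in\mathcal C$.

We have a plan, and $\zeta(I)$ satisfies (O1)–(O3) by construction. ∎

## 5 Describing Obstructions with Polyhedra

An obstruction is constrained by infinitely many inequalities. This section replaces them by finitely many. Each new inequality either has integer coefficients or holds with an infinite margin. The margin will let us round real points to integer points.

### 5.1 The Shape of an Unsplit Set

**Definition 5.1 (Region).** A *region* is a pair $(D,F)$. Here $D\subseteq\mathbb R^d$ is a closed rational polyhedron, and $F$ is a finite set of affine functions whose coefficients are finite hyperreals. The *points* of the region are the $z\in{}^*D$ with $f(z)>0$ for all $f\in F$. A point is *deep* if all these values are infinite.

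**Lemma 5.2.** *Let $\Gamma\subseteq\mathbb Z^d$ be semi-linear, and let $W\subseteq{}^*\mathbb Z^d$ be nonempty, countable, and not split by $\Gamma$. There are finitely many regions such that:*

1. *each point of $W$ is a deep point of one of them;*
2. *each $g\in\Gamma$ has the same outcome at every point of these regions as it has on $W$.*

*Proof.* Call a subset of $\Gamma$ *settled* if such regions exist for it. A union of two settled sets is settled, by taking the pairwise intersections $(D\cap D',F\cup F')$. It therefore suffices to treat a linear set
$$g_\lambda=b+\lambda_1p_1+\dots+\lambda_kp_k\qquad(\lambda\in\mathbb N^k).$$

**Step 1: all $g_\lambda$ have the same outcome on $W$.** If this outcome is false, put $f_0(z)=b\cdot z$ and $f_i(z)=p_i\cdot z$. If it is true, put $f_0(z)=-b\cdot z-1$ and $f_i(z)=-p_i\cdot z$. In both cases,
$$f_0+\textstyle\sum_i\lambda_if_i\ge0\quad\text{for all }\lambda\in\mathbb N^k \tag{1}$$
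holds on $W$, and it suffices to preserve (1). Each point of $W$ lies in the extension of one of the polyhedra
$$D_0=\{f_0,\dots,f_k\ge0\},\qquad D_m=\{f_m\le-1,\ f_m\le f_1,\dots,f_k\}\quad(1\le m\le k).$$

Condition (1) holds throughout the region $(D_0,\emptyset)$. Now let $m\ge1$. At a point of $W\cap{}^*D_m$, condition (1) makes $f_0/|f_m|$ positive and infinite. Choose a positive infinitesimal $\eta$ that is at least $\sqrt{|f_m|/f_0}$ at all these points. There
$$\eta f_0+f_m\ \ge\ |f_m|\big(\sqrt{f_0/|f_m|}-1\big)$$
is infinite, so these points are deep in the region $(D_m,\{\eta f_0+f_m\})$. Every point of this region has $f_0>|f_m|/\eta$ and $f_i\ge f_m$ for $i\geq1$, which gives (1).

Consequently, every semi-linear subset of $\Gamma$ with a single outcome is settled.

**Step 2: the general case.** We use induction on $k$. Step 1 covers $k=0$. Put
$$w(z)=(b\cdot z,\ p_1\cdot z,\ \dots,\ p_k\cdot z).$$
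If $w$ vanishes at a point of $W$, Step 1 applies. Otherwise, for $z\in W$, define
$$\alpha(z)=\mathrm{st}\big(w(z)/\|w(z)\|\big),\qquad h_z(\lambda)=\alpha_0(z)+\textstyle\sum_i\alpha_i(z)\lambda_i.$$
Whenever $h_z(\lambda)\ne0$, it has the sign of $g_\lambda\cdot z$. Fix one point of $W$, and write $\alpha$ and $h$ for its vector and function.

The zeros of $h$ in $\mathbb N^k$ are the points of $\mathbb N^k$ in a proper rational affine subspace, possibly empty. The corresponding vectors $g_\lambda$ form finitely many linear sets with fewer periods, and are settled by induction. It remains to treat the $\lambda$ with $h(\lambda)\neq0$.

Suppose that $\alpha_1,\dots,\alpha_k$ are all nonnegative. Then $h\le0$ allows only finitely many values for the coordinates with $\alpha_i>0$, and does not depend on the others. The subsets $\{h<0\}$ and $\{h>0\}$ of $\mathbb N^k$ are therefore semi-linear. They are also semi-linear if the $\alpha_i$ are all nonpositive, or are all integer multiples of one real number. In these cases Step 1 finishes the proof.

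In the remaining case, $\alpha_1,\dots,\alpha_k$ have both signs and are not all commensurable. We claim that $\alpha(z)=\alpha$ for every $z\in W$. Since $W$ is not split, on $\mathbb N^k$ we have
$$h>0\implies h_z\ge0,\qquad h<0\implies h_z\le0. \tag{2}$$

Let $\ell$ and $\ell_z$ be the linear parts of $h$ and $h_z$. Apply (2) to large integral multiples of positive rational vectors. By continuity, (2) holds for $\ell,\ell_z$ on all positive real vectors, and $\ell_z$ vanishes on the positive vectors in $\ker\ell$. Because the $\alpha_i$ have both signs, those vectors form a nonempty open subset of $\ker\ell$. Hence $h_z=ch+c'$ with $c\ge0$.

The closure of an additive monoid of reals with elements of both signs is a group. For the monoid generated by $\alpha_1,\dots,\alpha_k$ this group is not cyclic, so it is $\mathbb R$. Thus $h$ takes arbitrarily small values of both signs on $\mathbb N^k$, and (2) forces $c'=0$. Both coefficient vectors have norm one, so $c=1$. This proves the claim.

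The norm $\|w(z)\|$ is infinite for every $z\in W$, since otherwise $w(z)$ would be an ordinary integer vector and $\alpha$ would be rational. Choose $m$ with $|\alpha_m|=1$, and put $r(z)=\alpha_mw_m(z)$. On $W$, the value $r(z)$ is positive and infinite, and $w(z)/r(z)$ is infinitesimally close to $\alpha$. Choose an infinitesimal $\eta$ that bounds both $2\|w(z)/r(z)-\alpha\|$ and $2r(z)^{-1/2}$ on $W$. Take the region with $D=\mathbb R^d$ and
$$F=\{\eta r\pm(w_i-\alpha_ir):0\le i\le k\}.$$

On $W$, each of these functions is at least $\sqrt{r(z)}$, so all points of $W$ are deep. At any point of the region, $r>0$ and $\|w/r-\alpha\|<\eta$. Hence $g_\lambda\cdot z$ has the sign of $h(\lambda)$ whenever $h(\lambda)\ne0$, as required. ∎

### 5.2 Separating Integer and Real Solutions

**Lemma 5.3.** *Suppose that a linear equation with integer coefficients has a solution in $\math N^k$. Then there is a constant $C$ such that each nonnegative real solution is within distance $C$ of a solution in $\mathbb N^k$.*

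*Proof.* Write a nonnegative real solution as $q+\sum_j\nu_jr_j$. Here $q$ lies in a fixed polytope, $\nu_j\ge0$, and the $r_j$ are fixed nonnegative integer solutions of the homogeneous equation. If $\lambda^\circ\in\mathbb N^k$ is a solution, then so is $\lambda^\circ+\sum_j\lfloor\nu_j\rfloor r_j$. The distance between the two is bounded. ∎

**Definition 5.4 (Witness).** A *witness* for a plan consists of a positive infinite number $H$ and finitely many *pieces*. Piece $j$ has:

- an integer affine map $\lambda\mapsto(z_j(\lambda),y_j(\lambda))$ that sends $\mathbb N^{k_j}$ into $\mathit{Bad}$;
- a status $s_j\in\mathcal S$;
- a finite set $F_j$ of affine functions of $\lambda$, with hyperreal coefficients in $[-1,1]$.

Write $R_j(c)=\{\lambda\in{}^*\mathbb R^{k_j}:\lambda\ge0,\ f(\lambda)\ge c\text{ for all }f\in F_j\}$. We require:

- **(W1)** $P$ does not split $\bigcup_jz_j(R_j(1))$;
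- **(W2)** each point of $z_j(R_j(1))$ fits $s_j$;
- **(W3)** for each $t\in T$, there is a $j$ such that the equation
$$t\cdot z_j(\lambda)=y_j(\lambda) \tag{3}$$
has a solution in $\mathbb N^{k_j}$ and a solution in $R_j(H)$.

**Lemma 5.5.** *A plan has an obstruction if and only if it has a witness.*

*Proof.* Suppose that a witness is given, and let $t\in T$. Choose $j$ by (W3). By Lemma 5.3 and transfer, equation (3) has a solution $\lambda\in{}^*\mathbb N^{k_j}$ at finite distance from a point of $R_j(H)$. Since $H$ is infinite and the coefficients in $F_j$ are bounded, $\lambda\in R_j(1)$. Also, $(z_j(\lambda),t\cdot z_j(\lambda))\in{}^*\mathit{Bad}$. Taking one such point $z_j(\lambda)$ for each $t$ gives an obstruction.

Conversely, let $W$ be an obstruction. Keeping one point for each $t$, we may assume that $W$ is countable. Partition it into sets $W_s$ whose points fit $s$. For each nonempty $W_s$, apply Lemma 5.2 with
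$$\Gamma=P\ \cup\bigcup_{c\,:\,|s(c)|=1}P_c.$$
All points of the resulting regions fit $s$, and give each vector of $P$ the outcome it has on $W$.

For each such region $(D,F)$, write $\mathit{Bad}\cap(D\times\mathbb Z)$ as a finite union of linear sets. Each linear set gives a piece with status $s$. Its functions are the $f\circ z_j$ for $f\in F$, scaled by a positive real so that their coefficients lie in $[-1,1]$. By convexity, $z_j$ maps all nonnegative hyperreal vectors into ${}^*D$. Thus $z_j(R_j(1))$ consists of points of the region, which proves (W1) and (W2).

For $t\in T$, take $z\in W$ with $(z,t\cdot z)\in{}^*\mathit{Bad}$, and a region in which $z$ is deep. By transfer, $(z,t\cdot z)=(z_j(\lambda),y_j(\lambda))$ for a piece $j$ of that region and some $\lambda\in{}^*\mathbb N^{k_j}$. Equation (3) has ordinary integer coefficients, so by transfer it also has a solution in $\mathbb N^{k_j}$. All values $f(\lambda)$, for $f\in F_j$, are positive and infinite. Choose an infinite $H$ below these values for all $t$ at once. This gives (W3). ∎

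## 6 Searching for Witnesses

We now show that the existence of a witness is semi-decidable. We first handle the integer condition in (W3), and then the unknown coefficients.

### 6.1 Gap Sets

**Definition 6.1.** A *gap set* $S\subseteq\mathbb Z^d$ is given by a semi-linear set and finitely many equations
$$\varphi_0(t)+\varphi_1(t)\mu_1+\dots+\varphi_r(t)\mu_r=0, \tag{4}$$
where the $\varphi_i$ are integer affine functions. It consists of the $t$ in the semi-linear set for which none of the equations has a solution $\mu\in\mathbb N^r$.

A chart $\rho$ of dimension $k$ is *$S$-dense* if the following holds. For every $\varepsilon>0$ and every ray in $\mathbb R^k$ whose direction has positive, rationally independent coordinates, some $\lambda\in\mathbb N^k$ within distance $\varepsilon$ of the ray has $\rho(\lambda)\in S$. For $k=0$, this means that the chart's single point is in $S$.

**Lemma 6.2.** *Given a gap set $S$ and a chart $\rho$ of dimension $k$, one can compute finitely many $S$-dense charts, of dimension at most $k$, whose images cover $S\cap\rho(\mathbb N^k)$.*

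*Proof.* We use induction on the number of equations. By passing to finitely many charts of no larger dimension, assume that the image of $\rho$ lies in the defining semi-linear set, and that each $\varphi_i$ has constant sign on it. Regard the $\varphi_i$ as functions of the chart coordinate $\lambda$.

Call $\varphi_1,\dots,\varphi_r$ the *generators* of (4), and delete those that are identically zero. The equation is *mixed* if its generators have both signs. In that case it is solvable exactly when their greatest common divisor divides $\varphi_0$.

Consider an equation that is not mixed. If it has no generators, its solvability is Presburger-definable. The same holds if one generator is a constant $m$. Indeed, $|m|$ copies of another generator can be exchanged for copies of $m$, so all other $\mu_i$ can be taken smaller than $|m|$. In these cases, absorb the equation into the semi-linear set and apply the induction hypothesis.

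We may now assume that all generators of non-mixed equations are non-constant. Perform two tests.

1. Is there a non-mixed equation and a fixed $\mu\in\mathbb N^r$ for which (4) holds identically in $\lambda$? Comparing coefficients makes this an integer linear program. If the answer is yes, discard the chart.
2. Is there a $\lambda^\circ\in\mathbb N^k$ at which all mixed equations are unsolvable? For each equation, this asks for integers $0<m'<m$ such that $m$ divides every generator and $\varphi_0-m'$. The Bel'tyukov–Lipshitz theorem decides this question. If the answer is no, discard the chart.

A discarded chart contains no point of $S$. We show that a remaining chart is $S$-dense. For $k=0$ only mixed equations remain, and test 2 gives the claim.

Let $k\ge1$, and let $M$ be the product of the moduli $m$ in test 2. All mixed equations are unsolvable at every $\lambda\in\mathbb N^k$ with $\lambda\equiv\lambda^\circ\pmod M$. Given a ray $q+\tau v$ as in the definition, Kronecker's theorem provides such points $\lambda$ within $\varepsilon$ of $q+\tau v$, for arbitrarily large $\tau$.

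A non-constant integer affine function has a linear part that is nonzero at $v$. Its absolute value at these points therefore grows linearly in $\tau$. The generators of a non-mixed equation have one sign and grow linearly, while $\varphi_0=O(\tau)$. Hence only finitely many $\mu$, independent of large $\tau$, could solve it. For each such $\mu$, the left side of (4) is a nonzero affine function of $\lambda$, by test 1. It is either a nonzero constant or grows linearly. For large $\tau$, no equation is solvable, and $\rho(\lambda)\in S$. ∎

### 6.2 Algebraic Coefficients Suffice

A *cell* $Q(\alpha)\subseteq\mathbb R^d$ is defined by finitely many affine equations and strict inequalities. All their coefficients, including the constant terms, are designated coordinates of a parameter vector $\alpha\in\mathbb R^m$. A *rational relation* of $\alpha$ is a vector $c\in\mathbb Q^m$ with $c\cdot\alpha=0$. In the rest of this section, *formula* means a first-order formula of ordered fields without parameters.

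**Lemma 6.3.** *Let $S$ be a gap set and $Q(\alpha)$ a cell.*

1. *If $\alpha$ is algebraic, it is decidable whether $Q(\alpha)\cap S=\emptyset$.*
2. *For any real $\alpha$ with $Q(\alpha)\cap S=\emptyset$, there is a formula $\chi$, true at $\alpha$, with the following property. If $\alpha'$ satisfies $\chi$ and has the same rational relations as $\alpha$, then $Q(\alpha')\cap S=\emptyset$.*

*Proof.* Start with charts that cover $\mathbb Z^d$. To process a chart, replace it by the $S$-dense charts from Lemma 6.2. For each resulting chart $\rho$, of dimension $k$, apply the first case that fits.

**(a)** Some equation of $Q(\alpha)$ is not identically satisfied on $\rho$. Its solutions in $\mathbb N^k$ are the points of $\mathbb N^k$ in a proper rational affine subspace, possibly empty. This set depends only on the rational relations of $\alpha$. Cover it by charts of smaller dimension, and process their compositions with $\rho$.

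If (a) does not apply, then $O=\{\lambda\in\mathbb R^k:\lambda>0,\ \rho(\lambda)\in Q(\alpha)\}$ is an open polyhedron.

**(b)** $O$ is empty, or $|n\cdot\lambda|\le b$ on $O$ for some nonzero integer vector $n$ and integer $b$. Then the $\lambda\in\mathbb N^k$ with $\rho(\lambda)\in Q(\alpha)$ lie on finitely many hyperplanes. These are the coordinate hyperplanes and, in the second case, the hyperplanes $n\cdot\lambda=j$ with $j\in\mathbb Z$ and $|j|\le b$. Process these sets as in (a).

**(c)** Otherwise, report that $Q(\alpha)$ meets $S$.

The report in (c) is correct. This is immediate for $k=0$. For $k\geq1$, the closure of $O$ is a polytope plus a cone $K\subseteq\mathbb R^k_{\ge0}$. Since (b) fails, no rational hyperplane through the origin contains $K$. Countably many proper subspaces of its span cannot cover $K$, so some $v\in K$ has rationally independent, and hence positive, coordinates. The set $O$ contains a small ball together with all its translates along $v$. Density of $\rho$ now gives a point of $Q(\alpha)\cap S$.

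Dimensions decrease, so the recursion is finite. If (c) never occurs, the intersection is empty. For algebraic $\alpha$, each step is effective. Emptiness of $O$ and bounds on it are decided by Tarski's theorem. The rational subspace in (a), and the rational vectors orthogonal to $K$, are found by expanding coefficients in a basis of $\mathbb Q(\alpha)$ over $\mathbb Q$. This proves part 1.

For part 2, let $\chi$ be the conjunction of the finitely many statements about the sets $O$ that were used in case (b). Lemma 6.2 does not involve $\alpha$, and case (a) uses only its rational relations. The same recursion therefore proves emptiness for $\alpha'$. ∎

**Lemma 6.4.** *If $\alpha\in\mathbb R^m$ satisfies a formula $\chi$, then some algebraic vector satisfies $\chi$ and has the same rational relations as $\alpha$.*

*Proof.* Let $u\in\mathbb R^e$ be a transcendence basis of $\mathbb Q(\alpha)$. We may assume $e\ge1$. Each $\alpha_i$ is a simple root of a polynomial with coefficients in $\mathbb Q[u]$. The implicit function theorem gives an open rational box $I\ni u$ and an analytic map $\gamma:I\to\mathbb R^m$ with $\gamma(u)=\alpha$. The map is definable by a formula, since each coordinate is the unique root in a fixed rational interval.

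A quantifier-free formula has constant truth value near any point where none of its nonzero polynomials vanishes. By quantifier elimination and the algebraic independence of $u$, we can thus shrink $I$ so that $\chi$ holds on $\gamma(I)$.

Eliminate quantifiers from "$u'\in I$ and $c\cdot\gamma(u')=0$", with free variables $c$ and $u'$. Let $N$ bound the degrees of the resulting polynomials. Call $u'$ *generic* if no nonzero rational polynomial of degree at most $N$ vanishes at it. Suppose that $c$ is rational, $u'\in I$ is generic, and $c\cdot\gamma(u')=0$. Then $c\cdot\gamma$ vanishes near $u'$, and by analyticity on all of $I$. Hence $\gamma(u')$ has the same rational relations for all generic $u'\in I$, including $u$.

Choose distinct primes $p_1,\dots,p_e>N$, and rationals $q_i$ such that the point $u'=(q_i+2^{1/p_i})_i$ lies in $I$. Its coordinates generate a field of degree $p_1\cdots p_e$, so $u'$ is generic. The vector $\gamma(u')$ is algebraic and has the required properties. ∎

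### 6.3 Eliminating the Hyperreals

An *avoidance problem* is a finite list of pairs $(S_i,\Phi_i(\theta,t))$, where $S_i$ is a gap set and $\Phi_i$ is a formula. We require that, for each $\theta\in{}^*\mathbb R^m$, the set of hyperreal vectors $t$ defined by $\Phi_i$ is a finite Boolean combination of halfspaces. A *solution* is a $\theta\in{}^*\mathbb R^m$ such that, for every $i$, no $t\in S_i$ satisfies $\Phi_i(\theta,t)$.

**Lemma 6.5.** *It is semi-decidable whether an avoidance problem has a solution.*

*Proof.* Every hyperreal vector $w$ is a finite sum $\sum_q\omega_qh_q$, where the $h_q$ are real vectors, the *scales* $\omega_q$ are positive, and each ratio $\omega_q/\omega_{q+1}$ is infinite. To obtain this sum for $w\neq0$, take $\omega_1=\|w\|$ and $h_1=\mathrm{st}(w/\omega_1)$. The remainder $w-\omega_1h_1$ is infinitesimal relative to $\omega_1$ and has fewer nonzero coordinates, so we can repeat.

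Apply this to the coefficients of an affine function $f$. Then $f=\sum_q\omega_qh_q$ with real affine functions $h_q$. At a real point $t$, the sign of $f(t)$ is that of the first nonzero $h_q(t)$, or zero if there is none.

A *template* specifies, for each $i$, a Boolean combination $\Psi_i$ of sign conditions on finitely many unknown affine functions, and the length of the sum for each function. Let $\alpha$ list the real coefficients of all the $h_q$. Let $\chi_0(\alpha)$ be the following formula:

> For every $N$, there are $\theta$ and positive scales, with all consecutive ratios in each sum greater than $N$, such that $\forall t\,(\Phi_i(\theta,t)\leftrightarrow\Psi_i(t))$ holds for every $i$.

By transfer, a real $\alpha$ satisfies $\chi_0$ exactly when these equivalences hold for some hyperreal $\theta$ and scales with infinite ratios. For such scales, the real points satisfying $\Psi_i$ form a finite union of cells $Q_{il}(\alpha)$. The defining sign conditions of these cells can be computed from the template alone.

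The avoidance problem therefore has a solution if and only if, for some template, some real $\alpha$ satisfies
$$\chi_0(\alpha)\quad\text{and}\quad Q_{il}(\alpha)\cap S_i=\emptyset\ \text{ for all }i,l. \tag{5}$$

Suppose that (5) holds. Conjoin $\chi_0$ with the formulas from Lemma 6.3(2), and apply Lemma 6.4. This gives an algebraic $\alpha$ satisfying (5). For algebraic $\alpha$, condition (5) is decidable by Tarski's theorem and Lemma 6.3(1). It suffices to enumerate all templates and algebraic vectors. ∎

### 6.4 Checking Unrealizability

**Lemma 6.6.** *It is semi-decidable whether a plan has a witness.*

*Proof.* Enumerate the discrete parts of a witness: the maps $(z_j,y_j)$, the statuses $s_j$, and the sizes of the sets $F_j$. Whether a map sends $\mathbb N^{k_j}$ into $\mathit{Bad}$ is a Presburger sentence. Let $\theta$ consist of $H$ and the coefficients of the functions in the $F_j$. The remaining requirements form an avoidance problem, with the following pairs.

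- To make $H$ positive and infinite, use $S=\mathbb Z$ and the formula $H\le t$.
- To bound the coefficients, use $S=\{0\}$ and the formula "some coefficient is outside $[-1,1]$".
- For (W1), use $S=P$ and "$t$ has both outcomes on $\bigcup_jz_j(R_j(1))$".
- For (W2), use $S=P_c$ and "$t$ has an outcome outside $s_j(c)$ on $z_j(R_j(1))$", for each $j$ and $c$.
- For (W3), use one pair for each set $J$ of pieces. The gap set consists of the $t\in T$ for which (3) has no solution in $\mathbb N^{k_j}$ for any $j\in J$. The formula says that (3) has no solution in $R_j(H)$ for any $j\notin J$.

A vector $t\in T$ violates (W3) exactly when it lies in the gap set and satisfies the formula for some $J$.

It remains to check that the formulas define Boolean combinations of halfspaces. Fix $\theta$, and consider a nonempty $R_j(c)=\mathrm{conv}(V)+\mathrm{cone}(V')$. An affine function takes a negative value on this set exactly when it is negative at a point of $V$, or its linear part is negative at a point of $V'$. It takes a nonnegative value exactly when it is nonnegative at a point of $V$, or its linear part is positive at a point of $V'$. By convexity, it has a zero exactly when it takes both a nonnegative and a nonpositive value.

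For the functions $t\cdot z_j(\lambda)$ and $t\cdot z_j(\lambda)-y_j(\lambda)$, all these conditions are Boolean combinations of linear inequalities in $t$. Lemma 6.5 now applies. ∎

*Proof of Theorem 1.* Run two searches in parallel. The first enumerates $e\in L(G)$, checks the Presburger sentence $\forall x\,\psi(x,e(x))$, and answers "realizable" if it holds. The second runs the procedure of Lemma 6.6 on all plans, and answers "unrealizable" if it finds a witness.

Both answers are correct by Lemmas 4.4 and 5.5. The first search succeeds on every realizable problem. By the same two lemmas, the second succeeds on every unrealizable problem with a guard-closed grammar. ∎

**Corollary 6.7.** *Given Presburger sets $A_0,A_1\subseteq\mathbb Z^n$ and a grammar of Boolean combinations of LIA inequalities, it is decidable whether some Boolean combination of the grammar's predicates is true on $A_1$ and false on $A_0$.*

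*Proof.* Let $B$ generate the predicates. Apply Theorem 1 to $\mathit{Start}::=\mathrm{IfThenElse}(B,\mathit{Start},\mathit{Start})\mid0\mid1$, and require output $i$ on $A_i$. ∎

## 7 Limits of the Assumptions and of Examples

Both results in this section use the undecidability of Hilbert's tenth problem [15].

**Theorem 2.** *Realizability is undecidable in each of the following cases:*

1. *single-invocation Presburger specifications, with CLIA grammars whose programs contain exactly one conditional;*
2. *Presburger specifications that invoke the program on two inputs, with grammars that have no conditionals.*

*Proof.* It is undecidable whether a system of linear equations $c\cdot a=c_0$ and products $a_ia_j=a_k$ has a solution $a\in\mathbb Z^n$. Write $\mathbf e_i$ for the unit vectors.

For part 1, take inputs $u,v\in\mathbb Z^n$ and $w\in\mathbb Z$. Use a grammar for the programs
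$$\mathrm{IfThenElse}(b\cdot v<w,\ 2a\cdot u,\ 1)\qquad(a,b\in\mathbb Z^n).$$
The output is even exactly when $b\cdot v<w$. Whenever the output is an even number $2m$, the specification requires:

- if $u=v$, then $m<w$;
- for each linear equation, if $(u,v,w)=(c,0,1)$, then $m=c_0$;
- for each product, $(u,v,w)\neq(\mathbf e_i,\ \pm(m\mathbf e_j-\mathbf e_k),\ 0)$.

The first requirement says that $a\cdot v\le b\cdot v$ for all $v$, that is, $a=b$. The second says that $c\cdot a=c_0$. Given $a=b$, the third says that neither $a_ia_j-a_k$ nor its negation is negative. The problem is thus realizable exactly when the system has a solution.

For part 2, use a grammar for the functions $f(u)=a\cdot u$. Require $f(c)=c_0$ for each linear equation. For each product, require that $u=\mathbf e_i$ and $v=f(u)\mathbf e_j-\mathbf e_k$ imply $f(v)=0$. ∎

The last result compares Theorem 1 with the example-based method of [10].

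**Theorem 3.** *For guard-closed grammars and single-invocation Presburger specifications, it is undecidable whether there is a finite set of inputs on which no program is correct. This remains true when the problem is promised to be unrealizable.*

*Proof.* The identity $2ab=(a+b)(a+b+1)-a(a+1)-b(b+1)$ reduces Hilbert's tenth problem to systems over the positive integers that consist of linear equations and equations $c=a(a+1)$. We may assume that there is at least one equation of the second kind. The unknowns of such a system will be the program's inputs.

For each equation $c=a(a+1)$, create three *tasks*. Each task has a family of terms, with $\lambda,\mu\in\mathbb N$, and a target set.

| Terms | Target | No term hits the target exactly when |
|---|---|---|
| $\lambda a$ | $\{m: c<m<c+a\}$ | $a$ divides $c$ |
| $\lambda(a+1)$ | $\{m: c<m<c+a+1\}$ | $a+1$ divides $c$ |
| $\lambda a+\mu(a+1)$ | $\{c-2a-1\}$ | $c-2a-1\notin a\mathbb N+(a+1)\mathbb N$ |

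The first two conditions make $c$ a positive multiple of $a(a+1)$. By Sylvester's formula, the largest integer outside $a\mathbb N+(a+1)\mathbb N$ is $a(a+1)-2a-1$. All three conditions therefore hold exactly when $c=a(a+1)$.

Number the tasks $0,\dots,r-1$. The leaves of the grammar are the terms $r\ell+j$, where $\ell$ is a term of task $j$. The programs are all decision trees over these leaves with guards $x_i<N$, for $N\in\mathbb Z$. This grammar is guard-closed. On positive inputs that satisfy the linear equations, the specification requires the output to be $rm+j$, for some $j$ and some $m$ in the target of task $j$.

An input has no correct leaf exactly when it solves the system. The guards separate any two inputs, so a finite set of inputs has a correct program exactly when each of its members has a correct leaf. This proves the first statement. The promise does not help, because it is decidable by Theorem 1, and a realizable problem has no such set. ∎

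## 8 Related Work

*Unrealizability in SyGuS.* The closest work is that of Hu et al. [10], which followed a reduction of unrealizability to program reachability [9]. We use their idea of summarizing a grammar by semi-linear sets, and their treatment of subtraction and fixed conditionals in Lemma 4.1. Their procedure handles every CLIA grammar on finitely many examples, whereas Theorem 1 handles guard-closed grammars on all inputs. Unrealizability logic [13] can reason about infinitely many examples, but it is a proof system and does not give a decision procedure.

*Decidable synthesis problems.* Caulfield et al. [5] classify several SyGuS theories, and discuss grammars that generate arbitrary affine expressions. Huang et al. [11] give a decision procedure for a subclass of single-invocation specifications over the unrestricted CLIA grammar. Alur et al. [2] synthesize decision trees from separate grammars of terms and predicates. Theorem 1 decides whether such a tree exists when these grammars are over LIA and the specification is single-invocation. The compactness argument in Lemma 4.4 is in the style of Herbrand's theorem.

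*Separability.* Separability of semi-linear sets by recognizable sets is decidable [6], and its complexity is known [18]. That problem has a fixed family of tests, namely thresholds and congruences on single coordinates. Corollary 6.7 concerns inequalities, and takes the family of tests as input.

*Lattice points and ordered fields.* The alternative in Lemma 6.3, between being bounded in a rational direction and containing lattice points by Kronecker's theorem, is familiar from work on lattice-free convex sets [3] and on integer points in semialgebraic sets [12]. Describing a non-Archimedean linear form by a sequence of real forms is also classical; see Robbiano [17]. We need two further steps, because our polyhedra have unknown coefficients and must avoid gap sets that need not be semi-linear. These steps are Lemma 6.2 and the passage to algebraic coefficients in §6.2.
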